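# The minimax rate for regression slopes in a two-component mixture with nearly constant concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in a mixture with known concentrations, where each component has its own unknown distributions of regressors and errors. The regressors are bounded and have a bounded density, and the errors have bounded moments of order 24. For two components whose average concentrations stay away from $0$, $1/2$ and $1$, the minimax risk for the slopes is shown to be of order $\min\{(N\det\Gamma_N)^{-1/2},N^{-1/10}\}$, where $\Gamma_N$ is the Gram matrix of the concentrations. So the rate of the modified least-squares estimate can be improved exactly when $\det\Gamma_N=o(N^{-4/5})$. For $M$ components with constant positive concentrations, a lower bound of order $N^{-1/(8M-6)}$ is obtained.

## 1 Introduction

In a mixture with varying concentrations (MVC), each of $N$ independent subjects comes from one of $M$ components. The component $\kappa_j$ of the $j$th subject is not observed, while the concentrations $p_j^k=\mathsf P\{\kappa_j=k\}$ are given. We observe regressors $X_j\in\mathbb R^d$ and a response $Y_j$. In the $k$th component they satisfy
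$$Y=\alpha_k+\beta_k^TX+\varepsilon, \tag{1}$$
where $\varepsilon$ is centered and independent of $X$. The distributions of both $X$ and $\varepsilon$ are unknown and may depend on $k$.

Liubashenko and Maiboroda [9] introduced a weighted least-squares estimate for this model (the MVC-LS estimate). They proved its consistency and asymptotic normality when the Gram determinant $\det\Gamma_N$ of the concentrations is bounded away from zero. Confidence sets were constructed in [11]. In the conclusions of [9] it is noted that the estimate deteriorates when $\det\Gamma_N$ is small.

Our question is how much of this deterioration is unavoidable. We answer it for two components whose average concentrations stay away from $0$, $1/2$ and $1$, under the boundedness conditions of Section 2. The order $(N\det\Gamma_N)^{-1/2}$ given by MVC-LS is optimal for the slopes down to $\det\Gamma_N\asymp N^{-4/5}$. Below this level the minimax risk stops growing and stays of order $N^{-1/10}$, even if the concentrations do not vary at all.

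Independence of errors and regressors is known to identify mixtures of nonparallel regressions; see Hunter and Young [6] and Ma et al. [10]. The closest work is that of Kitamura and Laage [7]. They prove identification also when the mixing weights depend on the regressors, and we follow them in using the transform of the response given the regressors. These papers treat a fixed model, whereas our bounds are uniform and allow the slopes to merge.

Rates for merging components are known in parametric families; see [2, 3, 8] for regressions. For strongly identifiable one-parameter mixtures of $M$ components, the minimax rate is $N^{-1/(4M-2)}$ by Heinrich and Kahn [5]. In the Gaussian location case it is attained by matching moments [15]. This rate is $N^{-1/6}$ for $M=2$. Our lower bound $N^{-1/(8M-6)}$ shows that model (1) is strictly harder for every $M\ge2$.

The lower bound exploits the nonuniqueness of bivariate mixtures of product distributions, studied by Hall and Zhou [4]. The upper bound uses Wronskians to limit cancellation in a sum of $k$ functions, an idea taken from [14, 1]. In the algebraic problem of [1], Wronskians bound the order of cancellation by $k(k-1)/2$, and examples reach $2k-3$. The same two numbers appear here with $k=2M$. Most of our work goes into closing the gap between $6$ and $5$ when $k=4$.

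Section 2 describes the class of distributions and the estimates. The results are stated in Section 3 and proved in Section 4. Section 5 contains concluding remarks.

## 2 Weighted and pooled moments for MVC

Let $\mathfrak F=\mathfrak F(d,L)$ be the class of distributions of $(X,Y)$, $Y=\alpha+\beta^TX+\varepsilon$, such that

1. $X$ takes values in $[0,1]^d$ and has a density bounded by $L$;
2. $\varepsilon$ is independent of $X$, $\mathsf E\varepsilon=0$, and $\mathsf E\varepsilon^{24}\le L^{24}$;
3. $|\alpha|\le L$ and $|\beta|\le L$.

The distribution of the $k$th component is denoted by $F_k$. For given concentrations, the minimax risk is
$$R_N=\inf_{\hat\beta}\ \sup_{F_1,\dots,F_M\in\mathfrak F}\mathsf E|\hat\beta-\beta_1|.$$

We write $\langle\cdot\rangle_N$ for the average over $j=1,\dots,N$ and put
$$\bar p^k=\langle p^k\rangle_N,\qquad \Gamma_N=(\langle p^kp^l\rangle_N)_{k,l=1}^M,\qquad v_N=\sum_{k=1}^M\langle(p^k-\bar p^k)^2\rangle_N .$$
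If $M=2$, then $v_N=2\det\Gamma_N$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, on the concentrations, or on the $F_k$. They may depend on $d$, $L$, $M$, and the number $\tau>0$ that appears below.

Let $a_j$ be the first coordinate of $\Gamma_N^{-1}(p_j^1,\dots,p_j^M)^T$. These are the minimax weights of [12]. With $Z_j=(1,X_j^T)^T$, the MVC-LS estimate of $(\alpha_1,\beta_1)$ is $\langle aZZ^T\rangle_N^{-1}\langle aZY\rangle_N$. Let $\hat\beta^{LS}$ be its slope part projected onto the ball $|\beta|\le L$, or zero if the inverse does not exist.

**Lemma 1 (Risk of MVC-LS).** *If $M=2$ and $\det\Gamma_N>0$, then $\mathsf E|\hat\beta^{LS}-\beta_1|\lesssim(N\det\Gamma_N)^{-1/2}$.*

Indeed, both weighted averages are unbiased for the moments of $F_1$. Their variances are $O(\langle a^2\rangle_N/N)$, and $\langle a^2\rangle_N=(\Gamma_N^{-1})_{11}\le1/\det\Gamma_N$. The density bound gives $\mathsf E_{F_1}ZZ^T\ge cI$. If the error in this matrix is at most $c/2$, the error of $\hat\beta^{LS}$ is bounded by a constant times the errors of the moments. The opposite event is handled by Markov's inequality.

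Our second estimate, for $M=2$, uses only the average concentrations. Fix an integer $n$ and consider the vector of pooled moments
$$\mathbf m(F_1,F_2)=\Big(\int x^iy^l\,d(\bar p^1F_1+\bar p^2F_2)\Big)_{|i|\le n,\ 0\le l\le12},$$
where $i$ is a multi-index. Its unbiased estimate is $\hat{\mathbf m}=(\langle X^iY^l\rangle_N)$. Choose a pair in $\mathfrak F^2$ that minimizes $|\mathbf m-\hat{\mathbf m}|$ to within $N^{-1/2}$, and let $\hat\beta^{PM}$ be the slope of its first member. The choice is measurable if it is made from a countable family whose moment vectors are dense.

## 3 Minimax rate for the slopes

**Theorem 1 (Lower bound).** *Assume that*

1. *$M\ge2$ and $\bar p^k\ge\tau$ for all $k$.*
2. *$L\ge L_0$, where $L_0$ is a constant depending only on $M$.*

*Then*
$$R_N\gtrsim\min\{(Nv_N)^{-1/2},\,N^{-1/(8M-6)}\}.$$

**Theorem 2 (Moment inequality).** *Assume that*

1. *$M=2$ and $\bar p^1,\bar p^2\ge\tau$.*
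2. *$|\bar p^1-\bar p^2|\ge\tau$.*

*Then there is $n=n(d,L,\tau)$ such that, for all $F_1,\dots,F_4\in\mathfrak F$ with slopes $\beta_1,\dots,\beta_4$,*
$$|\beta_1-\beta_3|^5\lesssim|\mathbf m(F_1,F_2)-\mathbf m(F_3,F_4)|.$$

**Theorem 3 (Minimax rate).** *Under the assumptions of Theorem 2 and with the same $n$, we have $\mathsf E|\hat\beta^{PM}-\beta_1|\lesssim N^{-1/10}$. If also $L\ge L_0$, then*
$$R_N\asymp\min\{(N\det\Gamma_N)^{-1/2},\,N^{-1/10}\}.$$
*This order is attained by $\hat\beta^{LS}$ if $\det\Gamma_N\ge N^{-4/5}$, and by $\hat\beta^{PM}$ otherwise.*

**Note.** No such improvement is possible for the intercept, and Assumption 2 of Theorem 2 cannot be dropped. Take $X$ uniform and
$$g(y)=\frac1{2\pi\cosh(y/2)}. \tag{2}$$
With zero slopes and response densities $g-s\bar p^2g'$ and $g+s\bar p^1g'$, we have $\alpha_1=s\bar p^2$. If $\bar p^1=1/2$, take instead the conditional densities $g(y\mp sx^1)$ and exchange the components. In the first example compare $s$ with $0$, and in the second compare the two orders. The Kullback–Leibler divergence between the samples is $O(s^2N\det\Gamma_N)$ in both. So in both problems the risk is at least of order $\min\{1,(N\det\Gamma_N)^{-1/2}\}$.

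## 4 Proofs

### 4.1 Proof of Theorem 1

We may take $d=1$, since further coordinates can be independent, uniform, and have zero slopes. The first component will have slope $\pm\delta$. The other $m=M-1$ components will have slope zero, and each of them will cancel two terms of a Taylor expansion in $\delta$.

Let $f$ be the density equal to $4$ on $[0,1/5]\cup[19/20,1]$. Its mean is $11/40$. For small $\delta>0$, define $x_\delta$ by $\int f(x)\sinh(\delta(x-x_\delta))\,dx=0$, and put $z=x-x_\delta$. As $\delta\to0$ we have $x_\delta\to11/40$. Hence $z(z^2-1/4)$ is positive and bounded away from zero on the support of $f$.

The density (2) satisfies $|g'|\le g/2$ and $|g^{(i)}|\lesssim g$ for each $i$. Put $T=1-d/dy$. Then $Tg\ge g/2$, and the $i$th derivative of $e^sg(y-s)$ in $s$ is $e^s(T^ig)(y-s)$.

Let $F_1^\pm$ have the densities
$$\phi_1^\pm=c_\delta^{-1}f(x)e^{\pm\delta z}g(y\mp\delta z),\qquad c_\delta=\int f\cosh(\delta z)\,dx .$$
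Both integrate to one by the choice of $x_\delta$, and their slopes are $\pm\delta$. Taylor's formula gives
$$\phi_1^+-\phi_1^-=\frac{2f}{c_\delta}\big(\Phi+O(\delta^{4m+1})g\big),\qquad \Phi=\sum_{i=0}^{2m-1}\frac{(\delta z)^{2i+1}}{(2i+1)!}\,T^{2i+1}g. \tag{3}$$

For $l=1,\dots,m$, let $w_l$ be the multiple of $z^{2m+2l-3}(z^2-1/4)$ with $\int fw_l=1$. Then $w_l\asymp1$ on the support of $f$. Each power $z^{2i+1}$ with $m\le i\le2m-1$ is a linear combination of $w_1,\dots,w_m$ and $z^{2m-1}$ with bounded coefficients. Therefore
$$\Phi=\sum_{i=0}^{m-1}\frac{(\delta z)^{2i+1}}{(2i+1)!}h_i(y)+\sum_{l=1}^mw_l(x)b_l(y),$$
where $h_i=T^{2i+1}g+O(\delta^2)g$ and $b_l=O(\delta)g$.

For a small fixed $c>0$, normalize $h_0,\ h_0+ch_1,\dots,h_0+ch_{m-1}$ to probability densities $g_1,\dots,g_m$. They are all comparable with $g$, and each $h_i$ is their linear combination with bounded coefficients. Thus
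$$\Phi=\sum_{l=1}^m\big(a_l(x)g_l(y)+w_l(x)b_l(y)\big),\qquad a_l=O(\delta). \tag{4}$$

Next we center these functions. Put $\bar a_l=\int fa_l$ and $\bar b_l=\int b_l$. Integrating (3), we get $\sum_l(\bar a_l+\bar b_l)=O(\delta^{4m+1})$. Replace $a_l$ by $a_l-\bar a_lw_1$ and $b_l$ by $b_l-\bar b_lg_1$. Then add $\sum_l\bar b_l(w_l-w_1)$ to $a_1$ and $\sum_l\bar a_l(g_l-g_1)$ to $b_1$. Now $\int fa_l=\int b_l=0$ for all $l$. The sum in (4) has changed only by $-w_1g_1\sum_l(\bar a_l+\bar b_l)$.

Let $F_{l+1}^\pm$ have the densities
$$\phi_{l+1}^\pm=f\,(w_l\mp k_la_l)(g_l\mp k_lb_l),\qquad k_l=\frac{\bar p^1}{c_\delta\,\bar p^{\,l+1}} .$$
For small $\delta$ these are products of probability densities, so they satisfy (1) with slope zero. All the $\phi_k^\pm$ are comparable with $fg$, with constants depending only on $M$. Hence $F_k^\pm\in\mathfrak F$ for $L\ge L_0$. By (3) and (4),
$$\sum_k\bar p^k(\phi_k^+-\phi_k^-)=O(\delta^{4M-3})fg,\qquad \phi_k^+-\phi_k^-=O(\delta)fg .$$

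The $\chi^2$-divergence between the two distributions of the $j$th observation is therefore $O(\delta^{8M-6}+\delta^2\sum_k(p_j^k-\bar p^k)^2)$. So the Kullback–Leibler divergence between the samples is $O(N\delta^{8M-6}+Nv_N\delta^2)$. It is at most $1$ if $\delta$ is a small multiple of the minimum in the theorem. The two-point bound [13, Theorem 2.2] gives $R_N\gtrsim\delta$. ∎

### 4.2 Two lemmas on polynomials

The norm $\|\cdot\|$ of a polynomial is its supremum on the unit cube. For bounded degree all norms are equivalent. We call a polynomial *bounded* if both its degree and its norm are $O(1)$.

**Lemma 2 (Generic points).** *Consider a bounded number of real polynomials $P$ of bounded degree. Every ball of fixed radius in a fixed bounded set contains a point at which $|P|\gtrsim\|P\|$ for all of them.*

*Proof.* Discard the zero polynomials. By compactness, the supremum of $\prod|P|$ over the ball is $\gtrsim\prod\|P\|$. Each factor is $\lesssim\|P\|$. ∎

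We call such a point *generic*. At a generic point, every derivative of fixed order of $P$ is $O(|P|)$. Products and quotients of the given polynomials inherit this property.

**Lemma 3 (Approximate kernel).** *Let $H$ be a bounded polynomial matrix of fixed size with four columns, and let $0<\eta\le1$. Put $G=H^TH+\eta^2I$ and $Q=\det G/\|\det G\|$. Consider a bounded number of bounded vectors $h\in\mathbb R^4$. Assume that for each $h$ there are a bounded polynomial $P$ and a linear functional $\nu$ on polynomial vectors such that*

1. *$|\nu(PQh)|\gtrsim1$.*
2. *$|\nu(\varphi)|\lesssim\|\varphi\|$ and $|\nu(H^T\varphi)|\lesssim\eta\|\varphi\|$ for polynomial vectors $\varphi$ of degree at most $\deg P+7\deg H$.*

*Then there is a bounded polynomial vector $w$ with $\|Hw\|\lesssim\eta$ and $\|h^Tw\|\gtrsim1$ for all these $h$.*

*Proof.* The symmetric matrix $K=\eta^2QG^{-1}$ is polynomial, and $0\le K\le I$ on the cube. For any $h$, the polynomial vector $S=QHG^{-1}h$ satisfies
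$$Qh=Kh+H^TS,\qquad HKh=\eta^2S,\qquad |S|^2\le Q^2h^TG^{-1}h\le\eta^{-2}h^TKh$$
on the cube. Hence $\|HK\|\lesssim\eta$. For the given vectors $h$ we obtain $1\lesssim|\nu(PQh)|\lesssim\|Kh\|+\|Kh\|^{1/2}$, so $\|Kh\|\gtrsim1$. Apply Lemma 2 to the polynomials $(x,h_0)\mapsto h^TK(x)h_0$, and take $w=Kh_0$. ∎

### 4.3 Cancellation among four terms

From now on, a double subscript denotes a difference, as in $\beta_{kl}=\beta_k-\beta_l$. The quantities $r_{kl}$ defined below and their limits are the only exception.

**Lemma 4.** *Consider a sequence of quadruples*
$$u_k(x,t)=w_k(x)\psi_k(t)e^{\beta_kxt},\qquad k=1,\dots,4,$$
*and of numbers $\eta>0$. Assume that, uniformly along the sequence,*

1. *$w_k$ and $\psi_k$ are real polynomials of bounded degree with norms $\asymp1$, and the $\beta_k$ are bounded distinct real numbers.*
2. *$U=\sum_ku_k$ and its derivatives up to order four are $O(\eta)$ on a disc of fixed radius in a bounded part of $\mathbb R^2$.*

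*Put $\Delta=\max|\beta_{kl}|$ and $\delta=\max_k\min_{l\ne k}|\beta_{kl}|$. Then:*

*(a) $\delta^5\lesssim\eta$.*

*(b) If $|\beta_{12}|+|\beta_{34}|=o(\Delta)$ and $|u_1+u_2|\gtrsim1$ on the disc, then $\Delta^5\lesssim\eta$.*

*Proof.* We first derive inequalities that hold in general. Then we go through the possible arrangements of the slopes.

**Notation.** Put $A_k=\partial_xu_k/u_k$ and $B_k=\partial_tu_k/u_k$, so that $\partial_tA_k=\partial_xB_k=\beta_k$. A prime means $\partial_x$ on $A$ and $\partial_t$ on everything else. Let $W$ be the Wronskian in $t$ of $u_1,\dots,u_4$ divided by their product. Define $W_{klm}$ in the same way for three functions; it is the determinant with rows $1,B,B^2+B'$. These are nonzero rational functions, since the slopes are distinct.

We evaluate everything at a point of the disc that is generic for $w_k$, $\psi_k$, and the numerators of $B_{kl}$, $B'_{kl}$, $W_{klm}$, $W$ and of their analogues in $x$. Put
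$$\rho=\max|B_{kl}|,\qquad\theta^2=\rho^2+\max|B_{kl}'|,\qquad D=\max|W_{klm}|,\qquad V=\prod_{k<l}|\beta_{kl}| .$$
Then $|u_k|\asymp1$ and $|\beta_{kl}|\lesssim|B_{kl}|$, so $\Delta\lesssim\rho\le\theta\lesssim1$. The assumptions are symmetric in $x$ and $t$. A tilde marks the analogue in $x$ of a quantity, and every statement below has such an analogue.

Division of all the $u_k$ by $u_4$ preserves the differences, the normalized Wronskians, and the bounds on $U$ at our point. So we assume that $A_4=B_4=\beta_4=0$ identically. Write $\langle\varphi\rangle=\sum_ku_k\varphi_k$. Differentiation of $U$ gives
$$\langle1\rangle,\ \ \langle B\rangle,\ \ \langle B^2+B'\rangle,\ \ \langle B^3+3BB'+B''\rangle=O(\eta), \tag{5}$$
$$\begin{aligned}\langle AB\rangle&=-\langle\beta\rangle+O(\eta),\\ \langle A(B^2+B')\rangle&=-2\langle\beta B\rangle+O(\eta),\\ \langle(A^2+A')(B^2+B')\rangle&=-4\langle\beta AB\rangle-2\langle\beta^2\rangle+O(\eta).\end{aligned} \tag{6}$$

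**General inequalities.** For every triple,
$$|W|\lesssim\eta|W_{klm}|,\qquad D\lesssim|W_{klm}|+\eta. \tag{7}$$
To see the first bound, let $\mathcal L$ be the monic third-order operator in $t$ that annihilates $u_k,u_l,u_m$. If $n$ is the remaining index, then $W/W_{klm}=\pm\mathcal Lu_n/u_n=\pm\mathcal LU/u_n$. The operator is a product of factors $\partial_t-s$, where each $s$ is the logarithmic derivative of a ratio of successive Wronskians. So its coefficients are bounded at a generic point. The second bound follows from (5) by Cramer's rule; for example, $u_1W_{134}+u_2W_{234}=O(\eta)$.

Next take the matrices with rows $1,A,A^2+A',e_1^T$ and $1,B,B^2+B',e_1^T$, where $e_1=(1,0,0,0)^T$. Multiply the first by $\operatorname{diag}(u)$ and by the transpose of the second. The determinant of the product is $\pm\tilde W_{234}W_{234}\prod u_k$. Its first row and first column are $(0,0,0,u_1)+O(\eta)$. By (6), its central $2\times2$ minor is
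$$4\big(\langle\beta\rangle\langle\beta AB\rangle-\langle\beta A\rangle\langle\beta B\rangle\big)+2\langle\beta\rangle\langle\beta^2\rangle+O(\eta).$$
Together with (7), this gives
$$D\tilde D\lesssim\Sigma+\eta,\qquad\Sigma=\Big|\sum_{k<l}u_ku_l\beta_k\beta_lA_{kl}B_{kl}\Big|+|\langle\beta\rangle\langle\beta^2\rangle|. \tag{8}$$

For any pair with $|B_{kl}|\asymp\rho$, put
$$\sigma=B_k+B_l+B'_{kl}/B_{kl},\qquad E=\sigma\langle\beta\rangle-2\langle\beta B\rangle .$$
The quantity $B^2+B'-\sigma B$ takes the same value at $k$ and $l$. Its value at another index $m$ differs from this one by $\pm W_{klm}/B_{kl}=O(D/\rho)$. The first two relations in (6) now give $|E|\lesssim\tilde\rho D/\rho+\eta$. Multiplying by the analogous bound in $x$, and using that $E$ and $\tilde E$ are bounded, we get
$$|E\tilde E|\lesssim D\tilde D+\eta\lesssim\Sigma+\eta. \tag{9}$$

**Expansion of the Wronskians.** Put $b_k=\beta_k/\Delta$ and $r_{kl}=B_{kl}/b_{kl}$. A shift of $x$ by $z/\Delta$ adds $b_kz$ to $B_k$ and leaves $B_k'$ and $B_k''$ unchanged. After this shift and division by the Vandermonde determinant of the corresponding $b$'s, the Wronskian of $T=\{k,l,m\}$ becomes
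$$(z+r_{kl})(z+r_{km})(z+r_{lm})+J_T,\qquad J_T=\frac{(z+r_{lm})r'_{kl}-(z+r_{kl})r'_{lm}}{b_{km}}. \tag{10}$$
The expression $J_T$ does not depend on the order of $k,l,m$. In the same way $W$ becomes
$$\prod_{k<l}(z+r_{kl})+\sum_TJ_T\prod_{l\in T}(z+r_{nl})+z^3[1234]B''+(\text{terms of degree}\le2). \tag{11}$$
Here $n$ is the index outside $T$, and square brackets denote divided differences with nodes $b_k$. To obtain (11), expand the determinant with rows $1$, $B$, $B^2+B'$, $B^3+3BB'+B''$. Its part that is linear in $B'$ and free of $B''$ is $\frac12\sum_kB_k'\,\partial^2/\partial B_k^2$ applied to the Vandermonde determinant of $B$. This is the sum over $T$.

Write (11) as $z^6+q_1z^5+q_2z^4+q_3z^3+\cdots$. Then
$$q_1=\sum_{k<l}r_{kl},\qquad q_2=\frac12\Big(q_1^2-\sum_{k<l}r_{kl}^2\Big)+\sum_T\frac{r'_{kl}-r'_{lm}}{b_{km}}. \tag{12}$$
The coefficient of $z^{6-i}$ is a constant multiple of $\Delta^i\partial_x^{6-i}W/V$. Put $\omega=\Delta|W|/V$. By genericity,
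$$\Delta\lesssim\omega,\qquad q_i,\ q_i',\ q_i''=O(\omega)\quad(i\ge1). \tag{13}$$

Suppose that (a) fails. Pass to a subsequence on which $\eta=o(\delta^5)$ and all ratios of the $|\beta_{kl}|$ converge in $[0,\infty]$. Number the terms, before dividing by $u_4$, so that $\gamma=|\beta_{34}|$ is the smallest gap. If $\gamma=o(\delta)$, then $|\beta_{12}|\ge\delta$, and we may assume that $|\beta_1|\asymp\Delta$. So Cases 1–3 are exhaustive.

**Case 1: $\gamma\gtrsim\delta$.** By (13) and (7), $V\lesssim\eta D$ and $V\lesssim\eta\tilde D$. By (8), $D\tilde D\lesssim\Delta^2$. Hence $\delta^5\Delta\lesssim V\lesssim\eta\Delta$, a contradiction.

**Case 2: $\gamma=o(\delta)$ and $|\beta_1|\asymp|\beta_2|\asymp\Delta$.** We may increase $\delta$ to $|\beta_{12}|$. Since $D\gtrsim|\partial_x^3W_{124}|\asymp\delta\Delta^2$, (7) shows that all $|W_{klm}|\asymp D$. Also $V\asymp\gamma\delta\Delta^4$, so $\omega=o(\delta D/\gamma)$.

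*Step 1: a lower bound for $\rho$.* Solving the first equation of (12) for $B_3$, we get $B_3=a_1B_1+a_2B_2+o(D)$ with constants $a_i=O(\gamma/\delta)$. The same relation holds for the derivatives. We have
$$\pm W_{1k4}=B_1B_kB_{k1}+B_1B_k'-B_kB_1',\qquad k=2,3. \tag{14}$$
Substitute for $B_3$ in the formula with $k=3$, and then use the one with $k=2$. This gives $D\lesssim(\gamma/\delta)(\rho^3+D)+o(D)$, so $D\lesssim\gamma\rho^3/\delta$. Therefore $\Delta\lesssim\omega=o(\rho^3)$. With the analogue in $x$, it follows that $\Delta=o(\rho\tilde\rho)$.

*Step 2: the first two terms almost cancel.* Put
$$\zeta=|B_{12}|/\rho+|A_{12}|/\tilde\rho,\qquad\zeta_0=|B_3|/\rho+|A_3|/\tilde\rho .$$
From $q_1$ we get $|r_{34}|\lesssim|r_{12}|+\rho$, and thus $\zeta_0=o(\zeta+\delta/\Delta)$. The relation $\langle B\rangle=O(\eta)$ now gives $|B_1|\asymp|B_2|\asymp\rho$ and $u_1+u_2=O(\zeta+\zeta_0)$. Hence
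$$\langle\beta\rangle=-u_2\beta_{12}+O\big(\Delta(\zeta+\zeta_0)+\gamma\big).$$
Using $\langle A\rangle=O(\eta)$, we also have
$$\langle AB\rangle=u_1A_1B_{12}+B_2(u_1A_1+u_2A_2)+u_3A_3B_3=u_1A_1B_{12}+O(\rho\tilde\rho\zeta_0+\eta).$$
The first relation in (6), used in both variables, yields
$$\zeta\lesssim\frac{\delta+\Delta\zeta}{\rho\tilde\rho}+\zeta_0=o(\zeta+\delta/\Delta).$$
So $\zeta$ and $\zeta_0$ are $o(\delta/\Delta)$. In particular,
$$|\langle\beta\rangle|\asymp\delta,\qquad r_{12}=o(\rho),\qquad r_{34}=O(\rho).$$

From $q_1'$ we get $r_{34}'=-r_{12}'+O(\theta^2)$. Formula (14) with $k=3$ and with $k=2$ gives, respectively,
$$D\lesssim(\gamma/\Delta)\rho\,(\theta^2+|r'_{12}|),\qquad\rho|B_{12}'|\lesssim D+|B_{12}|\theta^2 .$$
Together these imply $r_{12}'=o(\theta^2)$. Consequently $B'_{12}$ and $B'_3$ are $o(\theta^2)$, and $\theta^2\asymp\rho^2+|B_1'|$.

*Step 3: the contradiction.* Put $s=1/b_1+1/b_2$ and $P=1/(b_1b_2)$. For $k\le2<l$ we have $r_{kl}=B_1/b_k+o(\rho)$, and $q_1$ gives $r_{34}=-2sB_1+o(\rho)$. The same relations hold for the derivatives, with errors $o(\theta^2)$. By (12),
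$$q_2=-(3s^2-2P)B_1^2+(3s^2-4P)B_1'+o(\theta^2).$$
Here $q_2=o(\theta^2)$, $|P|\asymp1$, and $3s^2-4P=3b_1^{-2}+2(b_1b_2)^{-1}+3b_2^{-2}\asymp1$. Hence $\theta\asymp\rho$ and $|B_1'-B_1^2|\asymp\rho^2$.

For the pair $\{1,4\}$ this means that $|\sigma-2B_1|\asymp\rho$. Since $\langle\beta B\rangle=\langle\beta\rangle B_1+o(\delta\rho)$, we obtain $|E|\asymp\delta\rho$. Likewise $|\tilde E|\asymp\delta\tilde\rho$.

In the sum in (8), the pair $\{1,2\}$ contributes $O(\Delta^2\zeta^2\rho\tilde\rho)$. The pairs $\{1,3\}$ and $\{2,3\}$ together contribute $O(\gamma(\delta+\Delta\zeta)\rho\tilde\rho)$, because $u_1\beta_1+u_2\beta_2=O(\delta)$. The other pairs contribute zero. Finally, $\langle\beta\rangle\langle\beta^2\rangle=O(\delta^2\Delta)$. Thus $\Sigma+\eta=o(\delta^2\rho\tilde\rho)$, which contradicts (9).

**Case 3: $|\beta_1|\asymp\Delta$ and $\mu=|b_{24}|\to0$.** Since $\gamma$ is the smallest gap, $|b_{23}|\asymp\mu$. Write (10) for $S=\{2,3,4\}$ as $z^3+\pi_1z^2+\pi_2z+\pi_3$. Then
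$$\pi_1=r_{23}+r_{24}+r_{34},\qquad\pi_2=e+[234]B',\qquad e=r_{23}r_{24}+r_{23}r_{34}+r_{24}r_{34}.$$
By (7), $\omega\lesssim\eta\Delta^{-5}|\pi_3|=o(|\pi_3|)$.

*Step 1: bounds for the $\pi_i$.* Put $\chi=\theta^3+\max|B''_{kl}|$. By genericity, $\chi\lesssim\theta^2$. The quantities $r_{1l},r'_{1l},r''_{1l}$ are $O(\theta),O(\theta^2),O(\chi)$. For $r_{23}$ and $r_{24}$ these bounds hold after division by $\mu$. From $q_1$ and its derivatives,
$$\pi_1=O(\theta+\omega),\qquad\pi_1'=O(\theta^2+\omega),\qquad\pi_1''=O(\chi+\omega). \tag{15}$$
So $r_{34}$ obeys the same bounds as $r_{23}$, up to an added $O(\omega)$.

In (11), the first product and the term $T=S$ add up to $(z^3+\pi_1z^2+\pi_2z+\pi_3)\prod_l(z+r_{1l})$. The other triples are $T=\{1,l,m\}$, and we use (10) for them with $k=1$. From $q_2$ and $q_2'$ we read off
$$\pi_2=O(\theta^2/\mu+\omega),\qquad\pi_2'=O(\chi/\mu+\omega). \tag{16}$$
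The coefficient of $z^3$ is
$$q_3=\pi_3-\sum_{\{l,m\}\subset S}\frac{r'_{lm}(r_{nl}+r_{nm})}{b_{1m}}+\frac{[134]B''-[234]B''}{b_{12}}+O(\chi/\mu+\omega),$$
where $n$ is the third index in $S$. No product $r'_{lm}r_{nl}$ involves the pair $\{3,4\}$ twice. So replacing $b_{1m}$ by $b_{12}=b_{1m}+O(\mu)$ costs only $O(\chi/\mu+\omega)$, and it turns the sum into $e'/b_{12}$. Also $[134]B''=O(\chi/\mu+\omega)$. Thus
$$q_3=\pi_3-\pi_2'/b_{12}+O(\chi/\mu+\omega).$$
It follows that $\pi_3=O(\chi/\mu)$ and $\omega=o(\chi/\mu)$.

We claim that $\chi\lesssim\theta^3$. By (15), the sum of the three $r''_{kl}$ with $k,l\in S$ is $o(\chi/\mu)$. Their differences are
$$O(\mu)\,[234]B''=O(\mu)(\pi_2'-e')=O(\chi+\theta^3/\mu).$$
So $B_k''=O(\theta^3)+o(\chi)$ for $k\in S$. By (5) the same holds for $k=1$, and the claim follows. In particular, $\pi_3=O(\theta^3/\mu)$, and (7) gives
$$D\lesssim\mu^3|\pi_3|+\eta=o(\theta^3). \tag{17}$$

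*Step 2: the limit.* Let $\bar b=(b_2+b_3+b_4)/3$. Along a subsequence, for $k,l\in S$,
$$(b_k-\bar b)/\mu\to c_k,\qquad\mu r_{kl}/\theta\to x_{kl},\qquad\mu r'_{kl}/\theta^2\to y_{kl}.$$
The $x_{kl}$ and $y_{kl}$ are not all zero, since (5) bounds $B_1$ and $B_1'$ in terms of the other indices. By (15) and the identity $B_{23}+B_{34}+B_{42}=0$,
$$x_{23}+x_{34}+x_{42}=0,\qquad c_{23}x_{23}+c_{34}x_{34}+c_{42}x_{42}=0,$$
and the same holds for $y$. The two equations are independent. Hence $x_{kl}=ac_m$ and $y_{kl}=a_1c_m$ for some $a,a_1$, where $m$ is the third index. The limits of $\mu^2\pi_2/\theta^2$ and $\mu^3\pi_3/\theta^3$ are zero, so
$$a_1=a^2(c_2c_3+c_2c_4+c_3c_4),\qquad a^3c_2c_3c_4=0 .$$
Thus $a\ne0$, and we can write $S=\{l,m,n\}$ with $c_m=0$ and $c_l=-c_n=c\ne0$. Then
$$B_{ml}/\theta\to ac^2,\qquad B'_{ml}/\theta^2\to-a^2c^4,\qquad B_{ln}/\theta\to0 .$$

*Step 3: the contradiction.* We have $\theta\asymp\rho$, and the pair $\{m,l\}$ gives $\sigma=2B_l+o(\rho)$. By (5), $u_1B_{1l}+u_mB_{ml}=o(\rho)$, so $|B_{1l}|\asymp\rho$. Hence
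$$|E|=|u_1\beta_1(\sigma-2B_1)|+o(\Delta\rho)\asymp\Delta\rho,$$
and likewise $|\tilde E|\asymp\Delta\tilde\rho$. Since $\Sigma\lesssim\mu\Delta^2\rho\tilde\rho+\Delta^3$, inequality (9) forces $\rho\tilde\rho\lesssim\Delta$. But then (17) gives $D\tilde D+\eta=o(\Delta^2\rho\tilde\rho)$. This contradicts the first inequality in (9), and (a) is proved.

**Proof of (b).** Suppose that $\eta=o(\Delta^5)$ along a subsequence. Let $C_k=(\partial_t^iu_k/u_k)_{i=0}^3$ be the columns of $W$. By genericity, $C_k-C_l=O(|B_{kl}|)$. Therefore
$$(u_1+u_2)W=\det\Big(\sum_ku_kC_k,\ C_2-C_1,\ C_3,\ C_4-C_3\Big)=O(\eta|B_{12}B_{34}|).$$
Since $V\asymp|\beta_{12}\beta_{34}|\Delta^4$, this gives $\omega=o(|r_{12}r_{34}|)$.

Put $Z=\max(|r_{12}|,|r_{34}|)$ and $Z_1=\max(|r'_{12}|,|r'_{34}|)$. By genericity, $Z_1\lesssim Z$. As $|u_1+u_2|\gtrsim1$, the relations (5) give
$$\rho\asymp|B_{12}|+|B_{34}|=o(Z),\qquad\max|B_k'|\lesssim|B'_{12}|+|B'_{34}|+\rho^2=o(Z_1+Z^2).$$
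By (12),
$$q_2=r_{12}r_{34}+O\big(\rho Z+Z_1+\max|B'_k|\big). \tag{18}$$
The remainder is $O(Z)$, so $|r_{12}r_{34}|\lesssim Z$ and $\omega=o(Z)$. Now $q_1$ gives $r_{12}+r_{34}=o(Z)$, so $|r_{12}|\asymp|r_{34}|\asymp Z$. Then (18) gives $Z^2\lesssim Z_1$, and $q_1'$ gives $r'_{12}+r'_{34}=o(Z_1)$.

Consequently both $|B_{12}'/B_{12}|$ and $|B'_{34}/B_{34}|$ are $\gtrsim Z$. One of these two pairs has $|B_{kl}|\asymp\rho$, and for it $|\sigma|/\rho\to\infty$. Since $|\langle\beta\rangle|\asymp\Delta$, we get $|E\tilde E|/(\Delta^2\rho\tilde\rho)\to\infty$. On the other hand, (6) gives $\Delta\lesssim\rho\tilde\rho$, so $\Sigma+\eta\lesssim\Delta^2\rho\tilde\rho$. This contradicts (9). ∎

### 4.4 Proof of Theorem 2

The value of $n$ is fixed in Step 1 and depends only on $d,L,\tau$. Suppose that the inequality fails for this $n$. Then there is a sequence of average concentrations and quadruples $F_1,\dots,F_4$ for which the moment difference is at most $\eta$, where $0<\eta=o(\delta_0^5)$. Here $\delta_0$ is the absolute value of one coordinate of $\beta_1-\beta_3$, say the first. Moving the slopes by at most $\eta$ changes the moments by $O(\eta)$. So we may assume that their first coordinates are distinct. We shall construct functions to which Lemma 4 applies.

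*Step 1: polynomials in $x$.* Let
$$H(x)=\big(\mathsf E_{F_k}(\alpha_k+\beta_k^Tx+\varepsilon)^l\big)_{0\le l\le12,\ 1\le k\le4},\qquad\nu(\varphi)=\sum_k\lambda_k\mathsf E_{F_k}\varphi_k(X),$$
where $\lambda=(\bar p^1,\bar p^2,-\bar p^1,-\bar p^2)$. By the independence of $X$ and $\varepsilon$,
$$\nu(H^T\varphi)=\sum_{k,l}\lambda_k\mathsf E_{F_k}\varphi_l(X)Y^l=O(\eta\|\varphi\|)\qquad\text{if }\deg\varphi\le n .$$
Let $h$ range over the basis vectors $e_1,\dots,e_4$ and the vectors $e_1+e_2$, $e_1+e_4$. The assumptions of the theorem give $|\nu(h)|\ge\tau$.

The polynomials $Q$ of degree at most $96$ with $0\le Q\le1$ on the cube and $\|Q\|=1$ form a compact set. By Dini's theorem, there is an integer $s=s(d,L,\tau)$ such that $\int(1-Q)^sdx\le\tau/(4L)$ for all of them. For the polynomial $Q$ of Lemma 3, define $P$ by $PQ=1-(1-Q)^s$. The density bound gives $|\nu(PQh)|\ge\tau/2$. With $n=96s$, Lemma 3 provides a bounded polynomial vector $w$ such that $\|Hw\|\lesssim\eta$ and $\|h^Tw\|\gtrsim1$.

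Fix all coordinates of $x$ except the first at a point that is generic for the $h^Tw$. From now on $x$ and $\beta_k$ denote first coordinates. Absorb the fixed coordinates into $\alpha_k$, and put
$$\chi_k(t)=\sum_{l\le12}\mathsf E_{F_k}(\alpha_k+\varepsilon)^l\,\frac{t^l}{l!},\qquad f_k(x,t)=w_k(x)e^{\beta_kxt}.$$
The bound on $Hw$ says that the coefficients of $t^0,\dots,t^{12}$ in $\sum_k\chi_kf_k$ are polynomials in $x$ of norm $O(\eta)$.

*Step 2: polynomials in $t$.* For $i\le4$, the Wronskian in $x$ of $f_1,\dots,f_i$ is a nonzero polynomial times an exponential. Choose $(x_0,t_0)$ generic for these polynomials and for the $h^Tw$. Put
$$H_1(t)=\big(((\partial_x+\beta_kt)^iw_k)(x_0)\big)_{0\le i\le3,\ 1\le k\le4},\qquad\chi_k^*=\chi_ke^{\beta_kx_0t},\qquad h^*_k=h_kw_k(x_0).$$
Then $H_1\chi^*=O(\eta)$ modulo $t^{13}$. So the functionals $\nu_l(\varphi)$ that take the coefficient of $t^l$ in $\varphi^T\chi^*$, $l\le12$, satisfy Assumption 2 of Lemma 3 for $H_1$.

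Every minor of $H_1$ has degree at most $6$, so the corresponding polynomial $Q$ has degree at most $12$. The series $h^{*T}\chi^*$ has constant term $h^Tw(x_0)$, and hence has a bounded inverse modulo $t^{13}$. It follows that $|\nu_l(Qh^*)|\gtrsim1$ for some $l\le12$. Lemma 3 with $P=1$ gives a bounded polynomial vector $\psi(t)$ such that $\|H_1\psi\|\lesssim\eta$ and $\|h^{*T}\psi\|\gtrsim1$.

*Step 3: application of Lemma 4.* Put
$$u_k=w_k(x)\psi_k(t)e^{\beta_k(x-x_0)t},\qquad U=\sum_ku_k .$$
We have $\partial_x^iU(x_0,t)=(H_1\psi)_i=O(\eta)$ for $i\le3$ and bounded complex $t$. As a function of $x$, $U$ solves the monic fourth-order linear equation with fundamental system $f_1,\dots,f_4$. Factor its operator as in the proof of (7). By the choice of $(x_0,t_0)$, the coefficients are analytic and bounded in a complex neighbourhood of this point of fixed radius. Gronwall's inequality gives $U=O(\eta)$ there. Cauchy's estimates give the same bound for the derivatives in a smaller neighbourhood.

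Moreover, $\sum_kh_ku_k(x_0,t)=h^{*T}\psi(t)$. By Lemma 2 and the boundedness of the derivatives, the smaller neighbourhood contains a real disc of fixed radius on which $|u_1+u_2|\gtrsim1$ and $|u_1+u_4|\gtrsim1$. After the shift of $x$ by $x_0$, Lemma 4 applies on this disc.

By part (a), every slope is within $o(\delta_0)$ of another one. Since $|\beta_1-\beta_3|\sim\delta_0$, along a subsequence the slopes form two pairs with gaps $o(\delta_0)$, and $\Delta\sim\delta_0$. The partner of $\beta_1$ is $\beta_2$ or $\beta_4$. In either case part (b) gives $\delta_0^5\lesssim\eta$, a contradiction. ∎

### 4.5 Proof of Theorem 3

Let $\mathbf m$ be the true vector of pooled moments. The observations are independent and $\mathsf EY_j^{24}$ is bounded, so $\mathsf E|\hat{\mathbf m}-\mathbf m|\lesssim N^{-1/2}$. The moment vector of the fitted pair is within $2|\hat{\mathbf m}-\mathbf m|+N^{-1/2}$ of $\mathbf m$. Theorem 2 and Jensen's inequality give $\mathsf E|\hat\beta^{PM}-\beta_1|\lesssim N^{-1/10}$.

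Together with Lemma 1, this proves the upper bound for $R_N$. The lower bound is Theorem 1 with $M=2$ and $v_N=2\det\Gamma_N$. ∎

## 5 Conclusions

For two components from the class $\mathfrak F$, with average concentrations away from $0$, $1/2$ and $1$, we found the order of the minimax risk for the slopes at every value of $\det\Gamma_N$. The estimate of [9] is rate-optimal whenever $\det\Gamma_N\gtrsim N^{-4/5}$. For smaller determinants, pooled moments attain $N^{-1/10}$, and no estimate does better.

For $M\ge3$ we have only the lower bound, and we do not know whether the exponent $1/(8M-6)$ is exact. The regressor density in Theorem 1 is supported on two intervals, so the rate may be faster if the densities are also bounded from below on the cube. Finally, $\hat\beta^{PM}$ serves to establish the rate. We have not studied its computation or tried to minimize the number of moments it uses.

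## References

1. Chattopadhyay, A., Grenet, B., Koiran, P., Portier, N., Strozecki, Y.: Factoring bivariate lacunary polynomials without heights. arXiv:1206.4224
2. Chen, Y., Yi, X., Caramanis, C.: A convex formulation for mixed regression with two components: minimax optimal rates. arXiv:1312.7006
3. Do, D., Do, L., Nguyen, X.: Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091
4. Hall, P., Zhou, X.-H.: Nonparametric estimation of component distributions in a multivariate mixture. Ann. Statist. **31** (2003)
5. Heinrich, P., Kahn, J.: Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist. **46** (2018)
6. Hunter, D.R., Young, D.S.: Semiparametric mixtures of regressions. J. Nonparametr. Stat. **24** (2012)
7. Kitamura, Y., Laage, L.: Nonparametric analysis of finite mixtures. arXiv:1811.02727
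8. Kwon, J., Ho, N., Caramanis, C.: On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. arXiv:2006.02601
9. Liubashenko, D., Maiboroda, R.: Linear regression by observations from mixture with varying concentrations. Mod. Stoch. Theory Appl. **2**, 343–353 (2015)
10. Ma, Y., Wang, S., Xu, L., Yao, W.: Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117
11. Maiboroda, R., Miroshnichenko, V.: Confidence ellipsoids for regression coefficients by observations from a mixture. arXiv:1806.03850
12. Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. **24** (2012)
13. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
14. Voorhoeve, M., van der Poorten, A.J.: Wronskian determinants and the zeros of certain functions. Indag. Math. **37** (1975)
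15. Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. **48** (2020)
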